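# Mixing Inequalities on In-Trees: The Convex Hull up to a Factor of Two in the Setup Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Günlük and Pochet showed how to mix valid inequalities that share continuous terms, and how to strengthen the result when some of them are independent. They left open the extension of these ideas to capacitated fixed-charge flows on in-trees and out-trees.

We consider an in-tree with arbitrary capacities, non-negative demands, and a flow $x_j$ and a binary setup variable $y_j$ on every arc. We define explicit inequalities for its subtrees and a rule for mixing them. If $(x,y)$ satisfies the linear relaxation and the mixed inequalities, we prove that $(x,\min\{1,2y\})$ lies in the convex hull. Thus the flows are reproduced exactly, and the loss in the setups depends neither on the depth of the tree nor on the data. The factor two is best possible for these inequalities.

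The result covers capacitated lot-sizing with bounds and setups on the stocks, and out-trees with setups on the inflows only. For arbitrarily oriented trees with setups on all arcs and non-negative costs, a lifted version of the inequalities has integrality gap at most three.

**Keywords:** mixed integer programming, mixing, fixed-charge network flow, integrality gap.

## 1 Introduction.

Most cutting planes for fixed-charge networks come from a single cut of the network. The flow cover inequalities (see Padberg, Van Roy and Wolsey [14]) are the standard example. To use several cuts at once, Günlük and Pochet [10] introduced mixing, in which terms shared by several base inequalities are counted only once. They also showed that the contributions of independent base inequalities can be added. Their illustration is a flow problem on an in-tree with a setup on every arc (Example 6.3 of the discussion paper), and they name in-trees and out-trees as the next problems to study.

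Optimization over these sets contains the knapsack problem, so a simple exact description cannot be expected. The natural question is whether some explicit family of inequalities stays within a constant factor of the convex hull, however deep the tree is.

Such guarantees are known in special cases. Knapsack cover inequalities give integrality gap two for the minimum knapsack problem (see Carr, Fleischer, Leung and Phillips [8]). The same bound holds for single-demand facility location and single-item capacitated lot-sizing (see Carnes and Shmoys [7]). Constant bounds are also known for multi-item lot-sizing (see Levi, Lodi and Sviridenko [11], and Li [12], who uses a laminar covering problem). These models have no capacities or setups on the inner arcs. When these are present, knapsack cover inequalities for all cuts can leave a gap linear in the number of arcs (see Chakrabarty, Chekuri, Khanna and Korula [9], whose example is an in-tree once its source is split).

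Stronger families include the submodular inequalities of Wolsey [15] and the inequalities for paths in [3] and [4]. Exact formulations of pseudo-polynomial size are also available for fixed-charge transportation on trees (see Angulo and Van Vyve [2]). We know of no earlier constant-factor guarantee for an explicit family of inequalities on general in-trees.

We now fix the notation. Let $T$ be a tree with root $0$. Each node $j\ne0$ has a parent $\pi(j)$, and the arc from $j$ to $\pi(j)$ is also called $j$. It has a finite capacity $u_j\ge0$. The set of children of $j$ is $C(j)$. The set $T_j$ consists of $j$ and its descendants, and $T_j^-=T_j\setminus\{j\}$. A set $M\not\ni0$ of leaves are *sources*, and their arcs represent the inflows. Every other node has a demand $d_j\ge0$. With the convention $x_0=y_0=0$, we study

$$
X=\Big\{(x,y):\ \sum_{k\in C(j)}x_k=d_j+x_j\ \ (j\notin M),\quad 0\le x_j\le u_jy_j,\ \ y_j\in\{0,1\}\ \ (j\ne0)\Big\}. \tag{1}
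$$

We assume $X\neq\emptyset$, and write $t^+=\max\{t,0\}$ and $r(U)=\sum_{j\in U}r_j$.

**Example 1.1** *Suppose that all nodes other than the root are sources. For $A\subseteq S\subseteq M$, let $r=(d_0-u(A))^+$ be the shortage left when the sources in $A$ work at capacity. Then*

$$\sum_{j\in M\setminus S}x_j+\sum_{j\in S\setminus A}\min\{u_j,r\}\,y_j\ \ge\ r$$

*is valid. These are the inequalities behind the factor two in [7] and [8].*

If this factor were lost at each node, the total loss would be exponential in the depth. Our main result, Theorem 4.4, shows that it need only be lost once: *every valid inequality for $X$ with non-negative setup coefficients follows from a single mixed inequality and the balance equations, once these coefficients are doubled.*

Section 2 defines the inequalities and Section 3 illustrates them. Section 4 proves the main result. Section 5 treats out-trees and other orientations.

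## 2 A Mixing Procedure for In-Trees.

Deleting the arcs with $y_j=0$ breaks a solution into *pieces*. We first derive inequalities for one piece, and then mix the inequalities of all possible pieces.

For a node $w$ and $t\ge0$, let $X_w(t)$ be the set of vectors $(x,z)$ indexed by $T_w$ with $z$ binary, $z_w=1$, $x_w=t$, and

$$
z_j\le z_{\pi(j)},\quad 0\le x_j\le u_jz_j\quad(j\in T_w^-),\qquad \sum_{k\in C(j)}x_k=d_jz_j+x_j\quad(j\in T_w\setminus M).
$$

Here $z_j=1$ means that $j$ belongs to the piece. A piece with top node $w$ gives a point of $X_w=X_w(0)$.

Flow can always be reduced along paths leading back to the sources. Hence, if $(x,z)\in X_w(t)$ and $0\le t'\le t$, there is $x'\le x$ with $(x',z)\in X_w(t')$. In particular, $X_w$ contains a point with $z\equiv1$.

Choose a set $S\subseteq M$ and a set $A$ of arcs. A first pass, from the leaves to the root, sends as much flow as possible from $S$ along the arcs of $A$. It computes a surplus $s_j$, a shortage $r_j$ and a flow $b_j$. For a source, $r_j=0$, and $s_j$ equals $u_j$ if $j\in S$ and $0$ otherwise. For the other nodes,

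$$
s_j=\Big(\sum_{k\in C(j)}b_k-d_j\Big)^+,\qquad r_j=\Big(d_j-\sum_{k\in C(j)}b_k\Big)^+ .
$$

In both cases, $b_j=\min\{u_j,s_j\}$ if $j\in A$, and $b_j=0$ otherwise.

Next choose a node $v\notin M$. A second pass, from $v$ to the leaves, computes how much additional flow would be useful. Put $h_v=0$ and, for $j\in T_v^-$,

$$
W_j=\min\{u_j-b_j,\ r_{\pi(j)}+h_{\pi(j)}\},\qquad a_j=\min\{W_j,\ s_j-b_j\},\qquad h_j=W_j-a_j. \tag{2}
$$

All these numbers are non-negative, and $a_j=0$ for $j\in A$. The *tree inequality* of $(v,S,A)$ is

$$
\sum_{j\in (M\setminus S)\cap T_v}x_j+\sum_{j\in T_v^-}a_jz_j\ \ge\ \sum_{j\in T_v}r_jz_j. \tag{3}
$$

We will need an exact expression for its slack. Let $(x,z)\in X_w$ and $v\in T_w$. If $z_v=0$, both sides of (3) vanish. Otherwise let $U=\{j\in T_v:z_j=1\}$, and put $g_j=0$ for $j\notin U$. For $j\in U$ define, from the leaves upwards,

$$
G_j=\begin{cases}0&j\in S,\\ x_j&j\in M\setminus S,\\ \sum_{k\in C(j)}g_k-r_j&j\notin M,\end{cases}
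\qquad \ell_j=(G_j-h_j)^+,\qquad g_j=a_j+G_j-\ell_j\ \ (j\ne v). \tag{4}
$$

One can view the left-hand side of (3) as a supply moving towards $v$. At node $j$ it pays the shortage $r_j$, and the excess $\ell_j$ over the useful amount is lost.

**Lemma 2.1** *We have $G_j\ge0$ for $j\in U$, and $0\le g_j\le W_j$ for $j\in T_v^-$. The slack of (3) equals $\ell(U)$. In particular, (3) is valid for $X_w$.*

**Proof.** We show by induction that

$$G_j\ge\min\{h_j,(x_j-s_j)^+\}\qquad(j\in U). \tag{5}$$

This is immediate for sources. Let $j\in U\setminus M$ and $k\in C(j)\cap U$. Since $g_k=a_k+\min\{G_k,h_k\}$, we have $0\le g_k\le W_k$. Using (5) for $k$ in each of the cases $a_k=W_k$ and $a_k=s_k-b_k$, we obtain

$$g_k\ \ge\ \min\{W_k,(x_k-b_k)^+\}\ =\ \min\{r_j+h_j,(x_k-b_k)^+\},$$

where the equality follows from $x_k\le u_k$. The same bound holds for $k\notin U$, as then $x_k=0$.

Now $\sum_{k\in C(j)}(x_k-b_k)=x_j+r_j-s_j$. Since $r_js_j=0$, the positive part of this number is $r_j+(x_j-s_j)^+$. Therefore

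$$\sum_{k\in C(j)}g_k\ \ge\ r_j+\min\{h_j,(x_j-s_j)^+\},$$

which is (5). Finally, adding the definitions of $G_j$ over $U$ shows that the slack of (3) is $G_v+\ell(U\setminus\{v\})$, and $G_v=\ell_v$. ∎

Let $P_w$ be the polyhedron in the variables $x_j$, $j\in M\cap T_w$, and $z_j$, $j\in T_w$, defined by

$$x\ge0,\qquad z_w=1,\qquad 0\le z_j\le z_{\pi(j)}\quad(j\in T_w^-),$$

and all tree inequalities with $v\in T_w$. The next lemma says that a tree inequality can be restricted to a subtree.

**Lemma 2.2** *With the coefficients of $(v,S,A)$, the following inequality is valid for $P_i$, for every $i\in T_v$:*

$$\sum_{j\in (M\setminus S)\cap T_i}x_j+\sum_{j\in T_i^-}a_jz_j\ \ge\ \sum_{j\in T_i}r_jz_j. \tag{6}$$

**Proof.** This is trivial if $i$ is a source. Otherwise, the tree inequality of $(i,S,A)$ has the same shortages, and its second pass starts from $0$ instead of $h_i\ge0$. In (2), both $a_j$ and $h_j$ are non-decreasing in $h_{\pi(j)}$. So that inequality implies (6). ∎

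A *base inequality* for $w$ is an inequality

$$\sum_{j\in M\cap T_w}p^w_jx_j+\sum_{j\in T_w^-}\gamma^w_jz_j\ \ge\ \beta^w \tag{7}$$

that is valid for $P_w$. It is therefore implied by a non-negative combination of tree inequalities and the trivial constraints of $P_w$. Choose one base inequality for each node, possibly $0\ge0$, and put

$$\bar p_j=\max\{p_j^w: j\in T_w\},\qquad \bar\gamma_j=\max\{\gamma^w_j:j\in T_w^-\}.$$

**Theorem 2.3** *The mixed inequality*

$$\sum_{j\in M}\bar p_jx_j+\sum_{j\ne0}\bar\gamma_jy_j\ \ge\ \sum_{w\in T}\beta^w(1-y_w) \tag{8}$$

*is valid for $X$.*

**Proof.** The top nodes of the pieces of a point of $X$ are the nodes $w$ with $y_w=0$. Evaluate (7) on each piece and add. Each source belongs to exactly one piece. A node $j$ is a non-top member of exactly one piece if $y_j=1$, and of none otherwise. ∎

As in [10], inequalities on nested subtrees share their terms, while those on disjoint subtrees add up. Rule (8) follows this principle but is not the rule of [10], and we do not claim that it generates all the inequalities given there. The decomposition into pieces is the one used by Aghezzaf, Magnanti and Wolsey [1], who combine exact descriptions of rooted subtrees. Our polyhedra $P_w$ are not exact, and the difficulty is to keep their errors from accumulating.

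We denote by $R$ the set of points that satisfy the linear relaxation of (1) and all mixed inequalities.

## 3 Examples.

The simplest use of the procedure takes the same triple $(v,S,A)$ everywhere. Use (3) for the nodes above $v$, (6) for the nodes of $T_v$, and $0\ge0$ elsewhere. Then (8) becomes

$$\sum_{j\in (M\setminus S)\cap T_v}x_j+\sum_{j\in T_v^-}a_jy_j\ \ge\ r(T_v). \tag{9}$$

This contains Example 1.1 and is closely related to the submodular inequalities of [15] and [4].

### 3.1 Production Planning.

Single-item lot-sizing is the case of a directed path with one source attached to each period. Let $C_k$ be the production capacity and $B_k$ the stock bound in period $k$. Take $v=l$ and $A=\emptyset$. Then $h_l=0$ and $h_k=\min\{B_k,d_{k+1}+h_{k+1}\}$. Writing $x_k,y_k$ for production and its setup, (9) reads

$$\sum_{k\le l,\ k\notin S}x_k+\sum_{k\le l,\ k\in S}\min\{C_k,d_k+h_k\}\,y_k\ \ge\ d_1+\dots+d_l .$$

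For large capacities and bounds this is the $(l,S)$ inequality of Barany, Van Roy and Wolsey [5]. Setups on the arcs of the path represent fixed charges for holding stock, as in [3].

### 3.2 A Problem with Two Demand Nodes.

The next example shows that it is essential to mix different base inequalities.

**Example 3.1** *Let $t\ge2$ be an integer. The root has demand $t^2$, and its children are node $1$ and source $4$. Node $1$ has demand $1$, and its children are sources $2$ and $3$. The capacities are $u=(t^2,\ t,\ t^2+1,\ t^2)$.*

*With $S=\{2\}$ and $A=\emptyset$, we obtain $x_3+z_2\ge1$ for $w=1$, and $x_3+x_4+tz_2\ge t^2+z_1$ for $w=0$. Adding $(t-1)(z_1-z_2)\ge0$ to the latter and mixing gives*

$$x_3+x_4+y_2+(t-2)y_1\ \ge\ t^2+(1-y_1).$$

*By the balance equations this is $x_2\le y_2+(t-1)y_1$. Consequently, for*

$$x=(1,\ 1,\ 1,\ t^2-1),\qquad y=(1/t^2,\ 1/t,\ 1,\ 1),$$

*the point $(x,\min\{1,\alpha y\})$ is outside $conv(X)$ whenever $\alpha\le t/2$.*

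This point $(x,y)$ satisfies the linear relaxation and every inequality (9). Indeed, source $3$ always contributes at least $r_1$ to the left-hand side, which settles $v=1$. For $v=0$, source $4$ contributes at least $r_0$ unless $4\notin S$ and $r_0=t^2$. In that case nodes $1,2,3$ must contribute $r_1+1$. If $r_1=1$, sources $2$ and $3$ each contribute at least $1$. If $r_1=0$, either $3\in S\cap A$ and $a_1y_1=1$, or source $3$ contributes at least $1$.

### 3.3 A Knapsack Set.

**Example 3.2** *Take Example 1.1 with $n\ge2$ sources of capacity $n-1$ and demand $n$. Here $R$ is given by the linear relaxation and the inequalities of that example. The point with $x_j=1$ and $y_j=1/(n-1)$ satisfies them, as one checks for $|A|=0$, $|A|=1$ and $|A|\ge2$. Its setups add up to $n/(n-1)$, while every feasible solution has at least two. So no factor smaller than two is possible for $R$, even with equal capacities.*

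## 4 The Strength of the Mixed Inequalities.

The proof combines two known methods. As in the local ratio technique (see Bar-Yehuda and Even [6]), we repeatedly subtract an inequality from the objective function. As in Lovász's method for convex hull proofs [13], we choose the inequality by examining all optimal solutions. The main step is Lemma 4.2, which shows that a suitable tree inequality always exists.

### 4.1 An Auxiliary Problem.

Suppose that we are given prices $p_j\ge0$ for the sources, setup costs $c_j\ge0$, and real numbers $q_j$ and $L_j$. For $\alpha\in\{1,2\}$ define

$$
Z^\alpha_w(x,z)=\sum_{j\in M\cap T_w}p_jx_j+\alpha\sum_{j\in T_w^-}c_jz_j+\sum_{j\in T_w}q_jz_j+\sum_{j\in T_w^-}L_j\,(z_{\pi(j)}-z_j).
$$

Thus $q_j$ is paid when $j$ is in the piece, and $L_j$ is paid when $T_j$ is cut off from it. Let

$$K_w(t)=\min_{X_w(t)}Z^1_w,\qquad V_w=K_w(0),\qquad \Lambda_w=\min_{P_w}Z^2_w,$$

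where $K_w(t)=\infty$ if $X_w(t)$ is empty. Both $V_w$ and $\Lambda_w$ are finite. The cost of delivering $t$ through arc $j$ is

$$H_j(0)=\min\{L_j,\ c_j+V_j\},\qquad H_j(t)=c_j+K_j(t)\quad(0<t\le u_j).$$

The functions $K_j$ and $H_j$ are non-decreasing, and $H_j\le c_j+K_j$ on $[0,u_j]$. For a source, $K_j(t)=q_j+p_jt$. For any other node,

$$K_j(t)=q_j+\min\Big\{\sum_{k\in C(j)}H_k(t_k):\ \sum_{k\in C(j)}t_k=d_j+t,\ \ 0\le t_k\le u_k\Big\}. \tag{10}$$

With these costs we associate the sets

$$S=\{j\in M:p_j=0\},\qquad A=\{j:c_j+V_j\le L_j\}, \tag{11}$$

and the numbers $s_j,r_j,b_j$ of the first pass. The flow of that pass is then available at no extra cost.

**Lemma 4.1** *(i) If $r_j=0$, then $K_j(t)=q_j+\sum_{k\in C(j)}H_k(0)$ for $0\le t\le s_j$.*

*(ii) $H_j(b_j)=H_j(0)$ for every arc $j$.*

**Proof.** We use induction from the leaves. For a source, (i) holds because $p_js_j=0$. For any other node with $r_j=0$ we have $d_j+t\le\sum_kb_k$. So we can choose $t_k\le b_k$ in (10), and (i) follows from (ii) for the children.

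For (ii), suppose $b_j>0$. Then $j\in A$, $r_j=0$ and $b_j\le s_j$. By (i), $H_j(b_j)=c_j+V_j=H_j(0)$. ∎

### 4.2 A Nearly Tight Inequality.

**Lemma 4.2** *Let $S$ and $A$ be given by (11), and suppose $r(T_w)>0$. There is a node $v\in T_w$ with $r(T_v)>0$ such that, with the coefficients of $(v,S,A)$, every minimizer of $Z^1_w$ over $X_w$ satisfies*

$$\sum_{j\in (M\setminus S)\cap T_v}x_j+\frac12\sum_{j\in T_v^-}a_jz_j\ \le\ \sum_{j\in T_v}r_jz_j. \tag{12}$$

**Proof.** Call $j\in T_w$ *settled* if every minimizer with $z_j=1$ has $Z^1_j(x,z)=V_j$. The node $w$ is settled. Choose a settled node $v$ with $r(T_v)>0$ such that no node of $T_v^-$ has both properties. Clearly $v\notin M$.

Let $(x,z)$ be a minimizer. We may assume $z_v=1$, and we use the notation (4). By Lemma 2.1, it suffices to prove

$$2\,\ell(U)\ \le\ a(U\setminus\{v\}). \tag{13}$$

For $j\in U$ let $\kappa_j=Z^1_j(x,z)$. For a child $k$ of a node of $U$, let $\eta_k=c_k+\kappa_k$ if $k\in U$, and $\eta_k=L_k$ otherwise. Then $\kappa_j\ge V_j$ and $\eta_k\ge H_k(0)$. Moreover $\kappa_j=q_j+\sum_{k\in C(j)}\eta_k$ for $j\in U\setminus M$.

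*Step 1: what can be delivered at the present cost.* For $j\in U$ and $k\in C(j)$ we claim

$$K_j(s_j+G_j)\le\kappa_j,\qquad H_k(b_k+g_k)\le\eta_k. \tag{14}$$

We argue from the leaves upwards. The first inequality is immediate for sources. For other nodes it follows from the second and (10), because

$$\sum_{k\in C(j)}(b_k+g_k)=d_j+s_j+G_j.$$

For $k\notin U$, the second inequality follows from Lemma 4.1(ii). For $k\in U$ it follows from the first inequality for $k$, because $b_k+g_k\le\min\{u_k,\ s_k+G_k\}$.

*Step 2: what can be removed without saving anything.* Put $\sigma_v=G_v$. Going downwards, for $j\in U$ and $k\in C(j)$, put

$$\tau_k=\min\{g_k,\sigma_j\},\qquad \sigma_k=\min\{G_k,\ \ell_k+\tau_k\}\quad\text{if }k\in U .$$

Note that $\ell_j\le\sigma_j\le G_j$ for all $j\in U$. We claim

$$\kappa_j\le K_j(s_j+G_j-\sigma_j),\qquad \eta_k\le H_k(b_k+g_k-\tau_k). \tag{15}$$

The first inequality holds for $v$ because $v$ is settled. Suppose that it holds for $j$, and let $k\in C(j)$. Since $\tau_k\le\sigma_j$, (10) and (14) give

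$$\kappa_j\ \le\ K_j(s_j+G_j-\tau_k)\ \le\ q_j+H_k(b_k+g_k-\tau_k)+\sum_{i\in C(j)\setminus\{k\}}\eta_i .$$

This is the second inequality. If $k\in U$, it implies $\kappa_k\le K_k(b_k+g_k-\tau_k)$. The first inequality for $k$ follows, because

$$b_k+g_k-\tau_k\ \le\ s_k+G_k-\ell_k-\tau_k\ \le\ s_k+G_k-\sigma_k .$$

We record three consequences.

(a) *Every source $j\in U$ has $\sigma_j=\ell_j=0$.* If $j\in S$, then $G_j=0$. Otherwise $p_j>0$, and (15) reads $p_jx_j\le p_j(x_j-\sigma_j)$.

(b) *Every minimizer $(x',z')$ satisfies $Z^1_j(x',z')\le K_j(s_j+h_j)$ for all $j\in T_v$ with $z'_j=1$.* Indeed, (15) holds for any minimizer, and $G_j-\sigma_j\le G_j-\ell_j\le h_j$.

(c) *If $\tau_k=g_k$ and $r(T_k)=0$, then $g_k=0$.* We may assume $k\in U$. If $a_k>0$, then $k\notin A$ and $b_k=0$, and (15) gives the contradiction

$$\eta_k\le H_k(0)\le L_k<c_k+V_k\le\eta_k.$$

So $a_k=0$, and hence $\sigma_k=G_k$. If $k$ is a source, $G_k=0$ by (a). Otherwise $r_k=0$ gives $g_i\le G_k=\sigma_k$, and thus $\tau_i=g_i$, for every child $i$ of $k$. By induction these $g_i$ vanish, and again $G_k=0$.

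*Step 3: where losses occur.* We claim that every $j\in U$ with $\ell_j>0$ has a child $k$ with $g_k>\sigma_j$.

By (a), $j$ is not a source. Suppose that the claim fails, so that $\tau_k=g_k$ for all $k\in C(j)$. By (15) and Lemma 4.1(ii), $\eta_k\le H_k(0)$ for all these $k$. Since $G_j>h_j$, (14) gives

$$K_j(s_j+h_j)\ \le\ \kappa_j\ \le\ q_j+\sum_{k\in C(j)}H_k(0).$$

Consider any minimizer $(x',z')$ with $z'_j=1$. Its numbers $\eta'_k$ are at least $H_k(0)$, so by (b) they equal $H_k(0)$ for all $k\in C(j)$. If $z'_k=1$, this gives $c_k+Z^1_k(x',z')\le c_k+V_k$.

Hence every child $k$ of $j$ is settled, and $r(T_k)=0$ by the choice of $v$. By (c), all $g_k$ vanish. Then $G_j\le0$, which contradicts $\ell_j>0$.

*Step 4: counting.* We first show that

$$\sum_{k\in C(j)}\tau_k\ \ge\ \sigma_j+\ell_j\qquad(j\in U\setminus M). \tag{16}$$

If $\ell_j=0$, this follows from $\sum_kg_k\ge G_j\ge\sigma_j$. If $\ell_j>0$, then $\sum_kg_k=r_j+h_j+\ell_j$. The child $i$ found in Step 3 has $\tau_i=\sigma_j$ and $g_i\le W_i\le r_j+h_j$. So the numbers $g_k$ of the other children add up to at least $\ell_j$. Since $\sigma_j\ge\ell_j$, so do their numbers $\tau_k$. This proves (16).

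Now let $D_j=a(U\cap T_j^-)-2\ell(U\cap T_j)$. We show by induction that $D_j\ge\sigma_j-\ell_j$ for $j\in U$. For sources both sides vanish by (a). For a child $k\in U$ of $j$, the induction hypothesis gives

$$a_k+D_k\ \ge\ a_k+\min\{G_k-\ell_k,\tau_k\}\ =\ \min\{g_k,\ a_k+\tau_k\}\ \ge\ \tau_k .$$

Children outside $U$ have $\tau_k=0$. Hence $D_j\ge\sum_k\tau_k-2\ell_j\ge\sigma_j-\ell_j$ by (16). As $\sigma_v=\ell_v$, we obtain $D_v\ge0$, which is (13). ∎

### 4.3 The Main Result.

In the next lemma the numbers $L_j$ have the same weight in $V_w$ and in $\Lambda_w$. This is what prevents the factor two from growing with the depth.

**Lemma 4.3** *If $\Lambda_j\le L_j$ for all $j\in T_w^-$, then $V_w\le\Lambda_w$.*

**Proof.** We use induction on $|T_w|$, for all costs simultaneously.

To *subtract* the tree inequality $(v,S,A)$ with multiplier $\lambda\ge0$ means to make the following changes:

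- decrease $p_j$ by $\lambda$ for $j\in(M\setminus S)\cap T_v$;
- decrease $c_j$ by $\lambda a_j/2$ for $j\in T_v^-$;
- increase $q_j$ by $\lambda r_j$ for $j\in T_v$.

The numbers $L_j$ are unchanged. The function $Z^2_i$ decreases by $\lambda$ times the slack of (3) if $v\in T_i$, and by $\lambda$ times the slack of (6) if $i\in T_v$. Otherwise it is unchanged. By Lemma 2.2, no $\Lambda_i$ increases.

Consider the finitely many tree inequalities with $v\in T_w$ and $r(T_v)>0$. Call a vector of multipliers for them *admissible* if, after the subtractions, $p\ge0$, $c\ge0$, and $V_w$ is at least its original value. Each of these inequalities has a non-zero left-hand side, because $X_w$ contains a point with $z\equiv1$. The admissible vectors therefore form a compact set, which contains $0$.

Choose an admissible vector with the largest sum, and pass to the resulting costs. They still satisfy the hypothesis, and it suffices to prove the conclusion for them. By induction, $V_j\le\Lambda_j\le L_j$ for all $j\in T_w^-$.

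Define $S$ and $A$ by (11), and suppose $r(T_w)>0$. Take $v$ from Lemma 4.2 and subtract $(v,S,A)$ with a small multiplier $\varepsilon>0$. The prices that decrease are positive. If $a_j>0$, then $j\notin A$, and so $c_j>L_j-V_j\ge0$. Thus $p$ and $c$ stay non-negative.

Since $conv(X_w)$ is a polytope, for small $\varepsilon$ the new minimum of $Z^1_w$ is attained at one of the old minimizers. By (12), $Z^1_w$ does not decrease at any of them. We have found an admissible vector with a larger sum, a contradiction.

Hence $r(T_w)=0$, and Lemma 4.1(i) gives

$$V_j=q_j+\sum_{k\in C(j)}\min\{L_k,\ c_k+V_k\}\qquad(j\in T_w).$$

For $(x,z)\in P_w$ we deduce that $Z^2_j(x,z)\ge V_jz_j$ for all $j\in T_w$. This is clear for sources. For the other nodes, by induction and $0\le z_k\le z_j$,

$$
\begin{aligned}
Z^2_j&=q_jz_j+\sum_{k\in C(j)}\big[2c_kz_k+Z^2_k+L_k(z_j-z_k)\big]\\
&\ge q_jz_j+\sum_{k\in C(j)}\big[(c_k+V_k)z_k+L_k(z_j-z_k)\big]\ \ge\ V_jz_j .
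\end{aligned}
$$

Taking $j=w$ gives $\Lambda_w\ge V_w$. ∎

**Theorem 4.4** *Let $X\ne\emptyset$ be the in-tree set (1).*

*(i) If $px+cy\ge\beta$ is valid for $X$, with $p$ arbitrary and $c\ge0$, then $px+2cy\ge\beta$ follows from one mixed inequality (8) and the balance equations.*

*(ii) We have $conv(X)\subseteq R$, and every $(x,y)\in R$ satisfies $(x,\min\{1,2y\})\in conv(X)$, where the minimum is componentwise.*

**Proof.** (i) The balance equations express every flow in terms of the source flows, and they fix the sum of the source flows. We may therefore assume that $p$ is non-negative and supported on $M$.

Put $q=0$. Since $\Lambda_w$ involves $L_j$ only for $j\in T_w^-$, we can define $L_w=\Lambda_w$ from the leaves upwards. By Lemma 4.3, $V_w\le L_w$ for all $w$.

By induction, the demands of $T_w$ can be met within $T_w$, with no outflow, at cost at most $V_w$ under the costs $(p,c)$. Indeed, take an optimal piece, and complete it on each subtree $T_j$ that is cut off by a solution of cost at most $V_j\le L_j$. For $w=0$ this gives a point of $X$, so $\beta\le L_0$.

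Let $\beta^j=L_j-\sum_{k\in C(j)}L_k$. The inequality $Z^2_w\ge L_w$ is valid for $P_w$, and it can be written as

$$\sum_{j\in M\cap T_w}p_jx_j+\sum_{j\in T_w^-}(2c_j-\beta^j)z_j\ \ge\ \beta^w .$$

Mixing these base inequalities gives $px+2cy\ge\sum_w\beta^w=L_0\ge\beta$.

(ii) The inclusion is Theorem 2.3. Let $(x,y)\in R$. By (i), $(x,2y)$ satisfies every valid inequality for $X$ with $c\ge0$. By separation, there is $y'\le2y$ with $(x,y')\in conv(X)$. Raising a setup variable to $1$ preserves membership in $X$. Hence $(x,y'')\in conv(X)$ whenever $y'\le y''\le1$. ∎

In particular, for non-negative costs the integrality gap of $R$ is at most two. Example 3.2 shows that this cannot be improved.

### 4.4 Finding Violated Inequalities.

The mixing step can be replaced by $O(|T|^2)$ additional variables. For each $w$, take a vector $(x^w,z^w)$ satisfying the constraints of $P_w$, with $z^w_w=1-y_w$ in place of $z_w=1$. Add to the linear relaxation of (1) the equations

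$$x_j=\sum_{w:\,j\in T_w}x^w_j\quad(j\in M),\qquad y_j=\sum_{w:\,j\in T_w^-}z^w_j\quad(j\ne0).$$

Each $(x^w,z^w)$ satisfies (7) with right-hand side $\beta^w(1-y_w)$, and adding these inequalities gives (8). So the projection of this formulation lies between $conv(X)$ and $R$, and only tree inequalities need to be separated.

For integer data this can be done by dynamic programming. For each node $j$, tabulate the least contribution of $T_j$ to the slack of (3), for each pair of values $b_j$ and $r_{\pi(j)}+h_{\pi(j)}$. After fixing $\sum_{k\in C(j)}b_k$ and deciding whether $j\in A$, the tables of the children are combined by a knapsack recursion. The running time is pseudo-polynomial. We do not have a polynomial separation algorithm.

## 5 Variations.

We now allow an arbitrary orientation of the tree. The sources are still leaves whose arcs point to their parents, and the demands are still non-negative. Let $B$ be the set of arcs directed away from the root, so that arc $j\in B$ goes from $\pi(j)$ to $j$.

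Suppose first that the arcs of $B$ have capacities but no setups. We reverse them one at a time, starting from the leaves. When arc $j\in B$ is reached, node $j$ has no outgoing arc, so we may replace $u_j$ by $\min\{u_j,d_j\}$. We then substitute $x'_j=u_j-x_j$, decrease $d_j$ by $u_j$, and increase $d_{\pi(j)}$ by $u_j$. The reversed arc receives a setup variable fixed at $1$.

This affine change of variables produces a set of the form (1) with some setups fixed at $1$. We define $R$ through it, and Theorem 4.4(ii) gives the following.

**Corollary 5.1** *Consider a feasible problem on an oriented tree in which every arc with a setup points towards the root. If $(x,y)\in R$, then $(x,\min\{1,2y\})$ lies in the convex hull of the feasible solutions. In particular, this holds for capacitated out-trees with setups on the inflows only.*

Now let all arcs have setups. For $w\in B\cup\{0\}$, let $N_w$ be the network induced by $T_w$, with the setups on $B$ ignored. Let $R_w$ be its relaxation from Corollary 5.1, with $R_w=\emptyset$ if $N_w$ is infeasible. If $p,c\ge0$ and $px+cy\ge\beta$ is valid for $R_w$, then

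$$px+cy\ \ge\ \beta\,(1-y_w) \tag{17}$$

is valid for the original problem. Indeed, it is trivial when $y_w=1$, and a solution with $y_w=0$ restricts to a solution of $N_w$.

**Theorem 5.2** *Consider a feasible problem on an arbitrarily oriented tree, with setups on all arcs and non-negative flow and setup costs. The linear relaxation together with the inequalities (17) has integrality gap at most three.*

**Proof.** Let $(x,y)$ be a point of this relaxation. Open the arcs $j\in B$ with $y_j\ge1/3$, at a cost of at most $3c_jy_j$ each. Delete the other arcs of $B$.

Let $Q$ be a component of what remains, and let $w$ be its top node. Then $w\in B\cup\{0\}$ and $y_w<1/3$. The set $R_w$ is not empty, since otherwise (17) would include $0\ge1-y_w$.

Let $p^Q$ be the flow costs of the arcs inside $Q$, and let $c^Q$ be the setup costs of those not in $B$. Extend both by zero. Let $\beta$ be the minimum of this objective over $R_w$. By (17),

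$$\beta\le\tfrac32\,(p^Qx+c^Qy).$$

By Corollary 5.1, $N_w$ has a solution whose cost under $(p^Q,c^Q)$ is at most $2\beta$. Decompose its flow into paths from sources to demands, and keep only the paths that end in $Q$. No arc of $N_w$ enters $Q$, so these paths lie inside $Q$. They meet all demands of $Q$ at a cost of at most $3(p^Qx+c^Qy)$. Adding over the components proves the theorem. ∎

## 6 Conclusion.

For the in-tree model proposed for study in [10], one round of mixing gives the convex hull up to a factor two in the setup variables, with no loss in the flows. This is the factor that the same inequalities already lose at a single node. Depth, unequal capacities, intermediate demands and setups on inner arcs add nothing to it.

When setups occur on arcs directed away from the root, our result is weaker. The factor is three, the costs must be non-negative, and the flows are not preserved. We do not know whether these restrictions are necessary. It also remains open whether a polynomially separable family has the same strength, and whether the rounding inequalities of [10] improve the factor when all capacities are equal. We have not tested the inequalities computationally.
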